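# Exact conditional minimax rates for coefficient function derivatives in varying coefficient models with continuous covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a varying coefficient model, the accuracy with which a derivative of one coefficient function can be estimated depends on the smoothness of the others. We determine this dependence up to constant factors, for the mean squared error conditional on the design. The number of covariates, the dimension $d$ of the index and the Hölder exponents are arbitrary, fixed and known. If the target has smoothness $\beta$, we call a nuisance coefficient rough when its exponent is below $d\beta/(2\beta+d)$. We assume that the index and the covariates of the rough coefficients have a joint density bounded below where those covariates are near zero, and that the other covariates are nondegenerate. An estimator built from nested contrasts then attains the classical rate with $n$ replaced by $n^\nu$, where $\nu$ is an explicit product over the ordered exponents. Under Gaussian errors and an upper bound on the design density, no estimator has conditional risk of smaller order. The design conditions hold for nondegenerate Gaussian covariates and require no smoothness of the design.

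**Keywords:** varying coefficient model; derivative estimation; conditional minimax risk; difference method; finiteness principle

**Mathematics Subject Classification:** 62G08, 62G20, 62C20

## 1. Introduction

Varying coefficient models let the slopes of a linear regression depend on an index variable [1]. The coefficient functions need not be equally smooth, and a single bandwidth then serves the smoother ones poorly. Fan and Zhang [2] resolved this with a two-step estimator, and Peng et al. [3] with local averaging followed by smoothing. In both works the nuisance coefficients are still smooth.

Derivatives of a coefficient function describe how quickly an effect changes. In ordinary regression they can be estimated by weighted difference quotients [4, 5]. Huo et al. [6] applied such quotients to the two-step estimator. Their main theorem bounds the conditional bias and variance of a first derivative when the index is scalar and every coefficient has two continuous derivatives. It does not say how much of this smoothness is needed, or what the best conditional accuracy is when the nuisance coefficients are rougher.

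The closest results on rough nuisance functions concern treatment effects, where the model has an intercept and one binary covariate. Armstrong and Kolesár [7] worked conditionally on the design and showed that low smoothness rules out root-$n$ inference on an average effect. Gao and Han [8] found minimax rates for a smooth effect over a rough baseline on shifted grids. They also treated random designs, up to logarithms, for exponents at most one. Their lower bounds use Hölder interpolation, and they identified the lack of an interpolation criterion for larger exponents as an obstacle. Kennedy et al. [9] and Hou and Li [10] obtained unconditional rates at higher smoothness. Contrasts that cancel polynomials on two scales appear in [10], and corrected differences appear in the variance estimator of Aronow and Lopatto [11]. None of these works covers several rough coefficients of unequal smoothness multiplying continuous covariates.

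In this paper, we find the exact order of the conditional minimax risk in that setting. Let the index have dimension $d$, the target smoothness $\beta$, and the nuisance coefficients smoothness $0\le\alpha_1\le\dots\le\alpha_{p-1}$. Put
$$
s=s_p=\frac{\beta}{2\beta+d},\qquad s_j=\min\Big\{\frac{\alpha_j}{d},s\Big\}\quad(j<p),\qquad 
\nu=\prod_{j=1}^{p-1}\frac{1+js_j}{1+js_{j+1}}. \tag{1.1}
$$
Under the density conditions (A1) and (A2) below and Gaussian errors, the conditional minimax mean squared error for a derivative of order $|r|<\beta$ has the exact order in probability
$$
n^{-2\nu(\beta-|r|)/(2\beta+d)}. \tag{1.2}
$$
The upper bound uses observations whose nuisance covariates are close to zero, an idea related to the use of nearly singular regressors by Graham and Powell [12]. The new feature is that the nuisance functions are removed on a hierarchy of scales, each determined by the preceding ones. The lower bound combines the finiteness principles of Fefferman, Israel and Luli [13] and Fefferman and Shvartsman [14] with a new small-ball estimate.

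Section 2 presents the estimator and bounds its conditional bias and variance. Section 3 gives the matching lower bound and its consequence for parameter selection. Section 4 concludes, and the Appendix contains the proofs.

## 2. Derivative estimation

### 2.1. Estimation approach

Let $(Y_i,U_i,X_{i1},\dots,X_{ip})$, $i=1,\dots,n$, be independent observations from
$$
Y=\sum_{j=1}^p a_j(U)X_j+\varepsilon,\qquad U\in[0,1]^d, \tag{2.1}
$$
where $E(\varepsilon|U,X)=0$ and $\mathrm{Var}(\varepsilon|U,X)\le\sigma^2$. Write $\mathcal D$ for the collection of all indices and covariates.

For $\alpha>0$, let $\|f\|_\alpha$ be the maximum of the sup norms of the derivatives of $f$ of order at most $\lceil\alpha\rceil-1$ and of its *top seminorm*. The latter is the largest Hölder constant, with exponent $\alpha-\lceil\alpha\rceil+1$, of a derivative of order $\lceil\alpha\rceil-1$. For Borel $f$, put $\|f\|_0=\sup|f|$. Given $L,\beta>0$, define
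$$
\mathcal F=\mathcal F(\boldsymbol\alpha,\beta)=\{a:\ \|a_j\|_{\alpha_j}\le L\ \ (j<p),\ \ \|a_p\|_\beta\le L\}.
$$
We estimate the partial derivative $a_p^{(r)}(u_0)$, where $r$ is a multi-index with $|r|<\beta$ and $u_0\in[0,1]^d$. Boundary points are allowed.

Let $k$ be the number of $j$ with $s_j<s$, and call $a_1,\dots,a_k$ *rough*. Put $Z=(X_1,\dots,X_k)^T$ and $V=(X_{k+1},\dots,X_p)^T$. For $j=1,\dots,p$, define
$$
\nu_j=\prod_{l<j}\frac{1+ls_l}{1+ls_{l+1}},\qquad \ell_j=n^{-\nu_j/d},\qquad b_j=\ell_j^{\,ds_j}. \tag{2.2}
$$
Since $\nu_1=1$ and $\nu_{j+1}(1+js_{j+1})=\nu_j(1+js_j)$, we have
$$
\Big(\frac{\ell_{j+1}}{\ell_j}\Big)^d=\Big(\frac{b_j}{b_{j+1}}\Big)^j,\qquad\qquad n\ell_j^d\prod_{l<j}\frac{b_j}{b_l}=1. \tag{2.3}
$$
Thus $\ell_j$ is nondecreasing in $j$, $b_j$ is nonincreasing, and both are constant for $j>k$. Moreover $\nu_p=\nu$, $b_p=n^{-\nu s}$, and $b_p/b_k\to0$ if $k\ge1$.

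These scales have the following motivation. If $a_l$ can be recovered locally with bias $b_l$, an observation with $|X_l|\le b_j/b_l$ can be corrected for $a_l$ with bias $b_j$. By (2.3), a cube of side $\ell_j$ holds about one observation that can be so corrected for all $l<j$. These observations recover $a_j$ with bias $\ell_j^{ds_j}=b_j$.

Given a bandwidth $h\in[\ell_p,1]$, choose a cube of side $h$ in $[0,1]^d$ that contains $u_0$. By repeated bisection, partition it into a family $\mathcal Q_j$ of congruent cubes with side in $(\ell_j/2,\ell_j]$. These partitions are nested, and $N=\#\mathcal Q_p$ lies between $n^\nu h^d$ and $2^dn^\nu h^d$. Let $\Phi(t)\in\mathbb R^q$ list the monomials in $t\in\mathbb R^d$ of degree less than $\beta$. For a cube $B$ with center $u_B$, put $\Phi_B(u)=\Phi((u-u_B)/\mathrm{side}(B))$.

For $Q\in\mathcal Q_p$, consider weights $w_i$ that vanish when $U_i\notin Q$ and satisfy
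$$
\sum_{i:\,U_i\in B}w_iX_{ij}\Phi_B(U_i)=1\{j=p\}\,\Phi(0)\qquad(1\le j\le p,\ B\in\mathcal Q_j,\ B\subset Q). \tag{2.4}
$$
Among them, choose the unique minimizer of
$$
1+\sum_iw_i^2+\Big(\sum_{j=1}^p\frac{b_j}{b_p}\sum_i|w_iX_{ij}|\Big)^2. \tag{2.5}
$$
Call the minimum $v_Q$, and put $\tilde Y_Q=\sum_iw_iY_i$. If (2.4) has no solution, put $v_Q=\infty$ and $\tilde Y_Q=0$. This convex program balances variance against worst-case bias, as in [7, 15].

As in [3], the local estimates are then smoothed. With $t_Q=(u_Q-u_0)/h$, set
$$
\Gamma=\frac1N\sum_{Q\in\mathcal Q_p}\frac{\Phi(t_Q)\Phi(t_Q)^T}{v_Q},\qquad
\hat\vartheta=\Gamma^{-1}\frac1N\sum_{Q\in\mathcal Q_p}\frac{\Phi(t_Q)\tilde Y_Q}{v_Q},\qquad
\hat a_p^{(r)}(u_0)=\frac{r!\,\hat\vartheta_r}{h^{|r|}}. \tag{2.6}
$$
Here $\hat\vartheta_r$ is the coefficient of $t^r$. The estimator is zero if $\Gamma$ is singular.

We use the following assumptions. Only (A1) is needed for the upper bounds.

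- **(A1)** For some $\rho\in(0,1)$, the pair $(U,Z)$ has a density that is at least $\rho$ on $[0,1]^d\times[-\rho,\rho]^k$. For all $(u,z)$ in this set and all unit vectors $e$,
$$P\big(|e^TV|\ge\rho,\ |V|\le1/\rho\ \big|\ U=u,Z=z\big)\ge\rho .$$
- **(A2)** There are $\bar\rho<\infty$ and a measurable function $W=W(X)\ge\max\{1,|X_1|,\dots,|X_k|,|X_p|\}$ such that $E[W^21\{(U,Z/W)\in S\}]\le\bar\rho\,\mathrm{vol}(S)$ for all Borel sets $S$.
- **(A3)** Given $(U,X)$, the error is $N(0,\sigma^2)$ with $\sigma>0$.

Throughout, $c$ and $C$ denote positive constants that depend only on $p,d,\boldsymbol\alpha,\beta,L,\sigma$ and the constants in the assumptions being used.

**Proposition 1.** *If $v_Q<\infty$, then for every $a\in\mathcal F$,*
$$
|E(\tilde Y_Q|\mathcal D)-a_p(u_Q)|\le Cb_p\sqrt{v_Q},\qquad \mathrm{Var}(\tilde Y_Q|\mathcal D)\le\sigma^2v_Q .
$$

**Proposition 2.** *Under (A1) there is a constant $\pi_0>0$ with the following property. For $n\ge C$, with probability at least $1-2e^{-cN}$, at least $\pi_0N$ cubes of $\mathcal Q_p$ have $v_Q\le C$.*

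**Remark 1.** Conditions (A1) and (A2) hold if the density of $U$ is bounded above and away from zero, and $X|U=u\sim N(\mu(u),\Sigma(u))$ with $\mu,\Sigma,\Sigma^{-1}$ bounded and measurable. For (A2), take $W=1+|(Z,X_p)|$ and note that $x\mapsto x/(1+|x|)$ has Jacobian $(1+|x|)^{-k-2}$ on $\mathbb R^{k+1}$. An intercept may be added if its coefficient is not rough.

When $k=0$, no covariate needs a density. In that case truncation gives (A1) whenever the density of $U$ and the eigenvalues of $E(XX^T|U)$ are bounded away from zero and $E(|X|^{2+\eta}|U)$ is bounded for some $\eta>0$.

### 2.2. Asymptotic properties of the derivative estimator

**Theorem 1.** *Assume (A1). Let $n\ge C$, $u_0\in[0,1]^d$, $h\le1$ and $n^\nu h^d\ge C$. With probability at least $1-2\exp(-cn^\nu h^d)$, for all $a\in\mathcal F$ and $|r|<\beta$,*
$$
\big|\mathrm{Bias}[\hat a_p^{(r)}(u_0)|\mathcal D]\big|\le Ch^{-|r|}\big(h^\beta+n^{-\nu s}\big), \tag{2.7}
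$$
$$
\mathrm{Var}[\hat a_p^{(r)}(u_0)|\mathcal D]\le\frac{C\sigma^2}{n^\nu h^{d+2|r|}}. \tag{2.8}
$$

**Corollary 1.** *Assume (A1) and take $h=n^{-\nu/(2\beta+d)}$. For $n\ge C$, with probability at least $1-2\exp(-cn^{2\nu s})$,*
$$
\sup_{a\in\mathcal F}\mathrm{MSE}[\hat a_p^{(r)}(u_0)|\mathcal D]\le Cn^{-2\nu(\beta-|r|)/(2\beta+d)}.
$$
*After truncation to $[-L,L]$, the estimator satisfies the same bound for its unconditional mean squared error.*

We now compare these results with Theorem 1 of [6], where $d=1$ and $r=1$. With $m$ quotients and second-step bandwidth $h_2$, the mean squared error bound from that theorem is at least of order
$$
\frac{m^2}{n^2}+\frac{n^2h_2^4}{m^2}+\frac{n}{m^2h_2}.
$$
By the arithmetic–geometric mean inequality with weights $1/2$, $1/10$ and $2/5$, this is never below $n^{-2/5}$.

For $\beta=2$, estimator (2.6) reaches $n^{-2/5}$ with nuisance smoothness $2/5$ in place of $2$. For $\beta=3$ and nuisance smoothness $3/7$, it reaches $n^{-4/7}$ for the first derivative and $n^{-2/7}$ for the second. It needs no transformation of the index to uniformity and no smoothness of $E(XX^T|U=u)$. Table 1 shows what happens below the threshold. The rate stays polynomial even for nuisance coefficients that are merely bounded.

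**Table 1.** Rates for the first derivative when $d=1$, $p=3$ and $\beta=2$.

| $\alpha_1$ | $\alpha_2$ | $\nu$ | MSE |
|---|---|---|---|
| $\ge2/5$ | $\ge2/5$ | $1$ | $n^{-2/5}$ |
| $1/5$ | $\ge2/5$ | $6/7$ | $n^{-12/35}$ |
| $1/5$ | $1/5$ | $7/9$ | $n^{-14/45}$ |
| $0$ | $\ge2/5$ | $5/7$ | $n^{-2/7}$ |
| $0$ | $1/5$ | $35/54$ | $n^{-7/27}$ |
| $0$ | $0$ | $5/9$ | $n^{-2/9}$ |

With one rough coefficient of exponent $\alpha>0$, the error in estimating $a_p(u_0)$ is of order $n^{-(1+\alpha/d)/(3+d/\beta)}$. This is polynomially smaller than the rate $n^{-2/(2+d/\alpha+d/\beta)}$ found in [8] for a rough intercept. The models differ in that an intercept is never close to zero.

## 3. Optimality of the rate

### 3.1. Lower bound for the conditional risk

Define the conditional minimax risk
$$
\mathcal R_n(\mathcal F)=\inf_{\hat T}\ \sup_{a\in\mathcal F}E_a\big[(\hat T-a_p^{(r)}(u_0))^2\,\big|\,\mathcal D\big],
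$$
where the infimum is over all estimators, linear or not.

**Theorem 2.** *Assume (A2) and (A3). For all $n$, $u_0\in[0,1]^d$, $|r|<\beta$ and $\eta\in(0,1)$, on an event of probability at least $1-\eta$,*
$$
\mathcal R_n(\mathcal F)\ge c\,\eta\,n^{-2\nu(\beta-|r|)/(2\beta+d)}. \tag{3.1}
$$

Since $\nu=1$ exactly when $k=0$, Corollary 1 and Theorem 2 give the following result.

**Corollary 2.** *Under (A1)–(A3), the ratio of $\mathcal R_n(\mathcal F)$ to (1.2) and its reciprocal are both $O_p(1)$. The classical rate $n^{-2(\beta-|r|)/(2\beta+d)}$ of Stone [16] is attainable for the conditional risk if and only if $\alpha_j\ge d\beta/(2\beta+d)$ for every $j<p$.*

**Remark 2.** The least favorable functions in Theorem 2 depend on the observed design. The theorem therefore limits every bound on conditional bias and variance that is uniform over $\mathcal F$. It is not a lower bound for the unconditional minimax risk, where knowledge of the design law can help.

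### 3.2. Limits of data-driven parameter selection

The scales (2.2) depend on which coefficients are rough and how rough they are. In general, no data-driven rule can supply this information without a loss in rate.

**Corollary 3.** *Let $\boldsymbol\alpha$ be the coordinatewise minimum of two vectors $\boldsymbol\alpha'$ and $\boldsymbol\alpha''$, which need not be ordered. Assume (A2) and (A3), with $k$ and $\nu$ computed from $\boldsymbol\alpha$. Then (3.1) remains true with $\mathcal F$ replaced by $\mathcal F(\boldsymbol\alpha',\beta)\cup\mathcal F(\boldsymbol\alpha'',\beta)$.*

For example, take the setting of Table 1 with Gaussian errors, covariates as in Remark 1, $\boldsymbol\alpha'=(1/5,2)$ and $\boldsymbol\alpha''=(2,1/5)$. Each class has conditional minimax risk of order $n^{-12/35}$. Yet every estimator has conditional risk of order at least $n^{-14/45}$ on one of the two.

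## 4. Conclusions

Under (A1)–(A3), rough nuisance coefficients reduce the effective sample size for the conditional risk from $n$ to $n^\nu$, with $\nu$ given by (1.1). This holds for every derivative of order below $\beta$ and in every fixed dimension, without logarithmic factors. The rate is attained by an estimator that is linear in the responses.

We have not determined the leading constant or the unconditional minimax risk, and we have not studied finite-sample performance. A rough coefficient attached to an intercept or to a discrete covariate falls outside (A1) and needs a separate analysis.

## Appendix: Proofs of the theorems

A nonzero polynomial vanishes only on a null set. By compactness of the unit sphere,
$$
\lim_{\eta\downarrow0}\ \sup_{|e|=1}\mathrm{vol}\{t\in[-1,1]^d:\ |e^T\Phi(t)|\le\eta\}=0. \tag{A.1}
$$

### A1. Proof of Proposition 1

We have $ds_j\le\alpha_j$ for $j<p$, and $ds_j<\beta$ for all $j$. On $B\in\mathcal Q_j$, approximate $a_j$ by its Taylor polynomial at $u_B$ of degree $\lceil ds_j\rceil-1$, or by zero if $s_j=0$. The error is at most $Cb_j$.

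By (2.4), these polynomials contribute exactly $a_p(u_Q)$ to $E(\tilde Y_Q|\mathcal D)$. The remainders contribute at most $C\sum_jb_j\sum_i|w_iX_{ij}|\le Cb_p\sqrt{v_Q}$. The variance is at most $\sigma^2\sum_iw_i^2\le\sigma^2v_Q$. ∎

### A2. Proof of Proposition 2

**Step 1: types of observations.** For $j\le k+1$ and $B\in\mathcal Q_j$, define
$$
\xi_{j,B}=X_j\Phi_B(U)\quad(j\le k),\qquad \xi_{k+1,B}=V\otimes\Phi_B(U).
$$
Let $q_j$ be the length of this vector, and recall that $\mathcal Q_{k+1}=\mathcal Q_p$. Fix $\kappa\in(0,\rho/2)$, to be chosen in Step 3. An observation has *type $j$* if

- $|V|\le1/\rho$;
- $|X_l|\le\kappa\min\{1,b_j/b_l\}$ for all $l\le k$ with $l\ne j$;
- $\rho/2\le X_j\le\rho$, in case $j\le k$.

There is $\rho'>0$, independent of $\kappa$, such that for all $B\in\mathcal Q_j$ and all unit vectors $e\in\mathbb R^{q_j}$,
$$
P\big(U\in B,\ \text{type }j,\ |e^T\xi_{j,B}|\ge\rho'\big)\ge c_\kappa\ell_j^d\prod_{l<j}\frac{b_j}{b_l}=\frac{c_\kappa}{n}. \tag{A.2}
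$$
For $j\le k$ this follows from (A1), because (A.1) gives $|e^T\Phi_B|\ge c$ on half of $B$. For $j=k+1$, write $e^T\xi_{k+1,B}=V^T\mathbf p(U)$ with a vector $\mathbf p$ of polynomials. By (A.1), $|\mathbf p|\ge c$ on half of $B$. Apply (A1) there with the direction $\mathbf p(u)/|\mathbf p(u)|$.

**Step 2: selection.** Fix $Q\in\mathcal Q_p$. To *fill the group $(j,B)$* means to select successively $q_j$ observations of type $j$ in $B$. Each must satisfy $|e^T\xi_{j,B}|\ge\rho'$, where $e$ is a unit vector chosen orthogonal to the vectors $\xi_{j,B}$ of the earlier members of the group.

First fill $(k+1,Q)$. Then, for $j=k,\dots,1$, fill $(j,B)$ for every $B\in\mathcal Q_j$ that contains a selected observation of type greater than $j$. This takes at most $M_0=pq(1+q)^k$ selections.

Extend the sample to an infinite sequence and keep its first $N'$ members, where $N'$ is an independent Poisson variable with mean $n/2$. Split them at random into $M_0$ independent Poisson processes of equal intensity. Make the $m$th selection from the $m$th process, taking the eligible point whose index $U$ is lexicographically smallest.

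By (A.2), each selection succeeds with conditional probability at least $1-e^{-c_\kappa/(2M_0)}$. Hence the procedure succeeds in $Q$ with probability at least some constant $2\pi_0$, independently for different $Q$. Since $N\le2^dn$, Chernoff's bound gives the following: with probability at least $1-2e^{-cN}$, we have $N'\le n$ and the procedure succeeds in at least $\pi_0N$ cubes.

**Step 3: success implies $v_Q\le C$.** Let $j(i)$ be the type of a selected observation $i$. Put $w_i=x_ib_p/b_{j(i)}$, and give all other observations weight zero.

For each $j\le k+1$, every selected observation lies in the cube of a filled group $(j,B)$. This is immediate if its type is at least $j$. An observation of type $l<j$ shares its $\mathcal Q_l$-cube, hence its $\mathcal Q_j$-cube, with one of higher type, so the claim follows by downward induction on $l$. Therefore (2.4) reduces to one equation for each filled group:
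$$
\sum_{\text{selected }i:\ U_i\in B}x_i\frac{b_j}{b_{j(i)}}\,\xi_{j,B}(i)=
\begin{cases}0,&j\le k,\\ e_*\otimes\Phi(0),&j=k+1,\end{cases} \tag{A.3}
$$
where $e_*$ is the last coordinate vector of $\mathbb R^{p-k}$.

This is a square system of size at most $M_0$. Partition its equations and unknowns by groups. The diagonal block of $(j,B)$ has bounded entries and, by Gram–Schmidt, determinant at least $(\rho')^{q_j}$ in absolute value. Its inverse is thus bounded independently of $\kappa$ and $n$.

A nonzero entry outside the diagonal blocks has $j(i)\ne j$. If $j\le k$, its absolute value is at most $(b_j/b_{j(i)})|X_{ij}|\le\kappa$. If $j=k+1$, it is at most $b_p/(\rho b_k)$, which tends to zero.

For small fixed $\kappa$ and large $n$, the system therefore has a solution with $\max_i|x_i|\le C$. Then $|w_i|\le C$ and $(b_j/b_p)|w_iX_{ij}|\le C$ for all $j\le p$. At most $M_0$ weights are nonzero, so $v_Q\le C$. ∎

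### A3. Proofs of Theorem 1 and Corollary 1

Work on the event of Proposition 2. Choose $\eta$ so that the supremum in (A.1) is at most $\pi_0/2$, and fix a unit vector $e$.

The points $t_Q$ are the centers of disjoint cubes of volume $1/N$ in $[-1,1]^d$. For $N\ge C$, if $|e^T\Phi(t_Q)|\le\eta/2$ then $|e^T\Phi|\le\eta$ on the whole corresponding cube. This can happen for at most $\pi_0N/2$ cubes. Hence at least $\pi_0N/2$ cubes have both $v_Q\le C$ and $|e^T\Phi(t_Q)|>\eta/2$. It follows that $e^T\Gamma e\ge c$, so $\|\Gamma^{-1}\|\le C$.

Put $\vartheta_r=h^{|r|}a_p^{(r)}(u_0)/r!$. Taylor's theorem gives $|a_p(u_Q)-\vartheta^T\Phi(t_Q)|\le Ch^\beta$. By Proposition 1 and $v_Q\ge1$,
$$
|E(\hat\vartheta|\mathcal D)-\vartheta|\le\frac CN\sum_{Q:\,v_Q<\infty}\frac{b_p\sqrt{v_Q}+h^\beta}{v_Q}\le C(b_p+h^\beta).
$$
The $\tilde Y_Q$ are conditionally independent, so $\mathrm{Cov}(\hat\vartheta|\mathcal D)\preceq\sigma^2\Gamma^{-1}/N$. These bounds give (2.7) and (2.8).

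For $h=n^{-\nu/(2\beta+d)}$ we have $h^\beta=b_p$ and $n^\nu h^d=b_p^{-2}$, which proves the first assertion of Corollary 1. Truncation cannot increase the error, and the exceptional event contributes at most $8L^2\exp(-cn^{2\nu s})$ to the unconditional risk. This proves the second assertion. ∎

### A4. Lemmas for the lower bound

Assume (A2) and $k\ge1$. The $U_i$ are almost surely distinct. Set $\omega=1/2$ if $d=1$, and $\omega=\lceil d/2\rceil$ if $d\ge2$. Then
$$
\alpha_k<d/2\le\omega\le2d/3 .
$$

**Lemma 1** (finiteness principle [13, 14]). *There are $M,C_*$, depending only on $d$ and $k$, with the following property. Let $K(u)\subset[-1,1]^k$, $u\in\mathbb R^d$, be nonempty compact convex sets. Suppose that for every set $S$ of at most $M$ points there is $G:\mathbb R^d\to\mathbb R^k$ with $\max_j\|G_j\|_\omega\le1$ and $G(u)\in K(u)$ on $S$. Then there is $G$ with $\max_j\|G_j\|_\omega\le C_*$ and $G(u)\in K(u)$ for all $u$.*

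*Proof.* For $d=1$, this is Theorem 1.1 of [14] with the metric $|u-u'|^{1/2}$. For $d\ge2$, it is Theorem 3(B) of [13], in the numbering of the arXiv version, for the space $C^{\omega-1,1}(\mathbb R^d,\mathbb R^k)$. ∎

Lemma 1 requires a common exponent for all coordinates. We therefore work with the classes
$$
\mathcal G_j=\{b_jF(\cdot/\ell_j):\ F:\mathbb R^d\to\mathbb R,\ \|F\|_\omega\le1\},\qquad j\le k .
$$
Put $z_i=Z_i/W_i\in[-1,1]^k$. Define seminorms on $\mathbb R^n$, and a radius for each observation, by
$$
\Lambda_j(w)=\sup_{g\in\mathcal G_j}\sum_iw_iz_{ij}g(U_i),\qquad \Lambda=\sum_{j\le k}\Lambda_j,\qquad
\tau_i=\inf\{\Lambda(w):\ w_i=1,\ \#\mathrm{supp}\,w\le M\}.
$$

**Lemma 2.** *If $|y_i|\le\tau_i/M$ for all $i$, there are $g_1,\dots,g_k$ with $\|g_j\|_{\alpha_j}\le C$ and $\sum_{j\le k}z_{ij}g_j(U_i)=y_i$ for all $i$.*

*Proof.* Let $S$ be a set of at most $M$ observations. For $w$ supported on $S$ we have $|w_i|\tau_i\le\Lambda(w)$, and hence $\sum_iw_iy_i\le\Lambda(w)$. The set
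$$
\Big\{\Big(\sum_jz_{ij}g_j(U_i)\Big)_{i\in S}:\ g_j\in\mathcal G_j\Big\}
$$
is convex, is compact by the Arzelà–Ascoli theorem, and has support function $\Lambda$. It therefore contains $(y_i)_{i\in S}$.

Let $K(u)=\prod_j[-\ell_j^\omega,\ell_j^\omega]$, intersected with $\{x:\sum_jb_j\ell_j^{-\omega}z_{ij}x_j=y_i\}$ when $u=U_i$. If $g_j\in\mathcal G_j$, then $G_j=\ell_j^\omega g_j/b_j$ satisfies $|G_j|\le\ell_j^\omega$ and $\|G_j\|_\omega\le1$, because $\ell_j\le1$. So the hypothesis of Lemma 1 holds.

Take the selection $G$ given by Lemma 1, and put $F_j(v)=\ell_j^{-\omega}G_j(\ell_jv)$. Then $|F_j|\le1$, and the top seminorm of $F_j$ of order $\omega$ is at most $C_*$. The standard interpolation inequalities for Hölder norms give $\|F_j\|_{\alpha_j}\le C$. Since $b_j=\ell_j^{\alpha_j}$, the functions $g_j=b_jF_j(\cdot/\ell_j)$ have the required properties. ∎

The next lemma is the main step. It shows that a small radius is, up to a constant, no more likely than the volume of the box $\{z:|z_j|\le t/b_j,\ j\le k\}$ suggests.

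**Lemma 3.** *For every Borel set $J\subset[0,1]^d$ and every $t>0$,*
$$
E\big[W_1^2\,1\{U_1\in J,\ \tau_1<t\}\big]\le C\,\mathrm{vol}(J)\prod_{j\le k}\frac t{b_j}.
$$

*Proof.* For $\delta,\theta>0$, define
$$
R_j(\delta)=\max\{1,\ell_j/\delta\}^\omega,\qquad H(\delta,\theta)=\sum_{j\le k}\min\{R_j(\delta),\,b_j/\theta\},
$$
$$
\mathcal A=\{(\delta,\theta):\ \delta<\ell_j\text{ and }\theta<b_j\text{ for some }j\le k\}.
$$
Then $H\ge1$ on $\mathcal A$ and $H\le k$ off $\mathcal A$. The function $\bar H=H1_{\mathcal A}$ is nonincreasing in $\theta$.

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ with $\psi(0)=1$ and $\psi(v)=0$ for $|v|\ge1$. Consider a tuple $(i_0,\dots,i_m)$ of distinct observations with $i_0=1$ and $0\le m<M$. For $1\le l\le m$, put
$$
\delta_l=\min_{l'<l}|U_{i_l}-U_{i_{l'}}|,\qquad \psi_l(u)=\psi\big((u-U_{i_l})/\delta_l\big).
$$
Thus $\psi_l$ equals one at $U_{i_l}$ and vanishes at the earlier points of the tuple. Write $\psi_lw$ for the vector with entries $\psi_l(U_i)w_i$. By the product rule, $\psi_lg\in CR_j(\delta_l)\mathcal G_j$ whenever $g\in\mathcal G_j$. Hence
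$$
\Lambda_j(\psi_lw)\le CR_j(\delta_l)\Lambda_j(w). \tag{A.4}
$$

**Step 1: removing redundant observations.** Suppose $\tau_1<t$. Choose $w$ with $w_1=1$, at most $M$ nonzero entries, and $\Lambda(w)<t$. List its support as a tuple with $i_0=1$ and $|w_{i_1}|\ge\dots\ge|w_{i_m}|$.

This ordering gives $\Lambda_j(\psi_lw)\le Mb_j|w_{i_l}|$. Together with (A.4), it shows that if $\Lambda(w)\le At$ with $A\ge1$, then
$$
\Lambda(\psi_lw)\le C_0AtH_l,\qquad\text{where } H_l=H(\delta_l,\,t/|w_{i_l}|). \tag{A.5}
$$

If $(\delta_l,t/|w_{i_l}|)\notin\mathcal A$ for some $l$, replace $w$ by $w-\psi_lw$ and reorder the support. This keeps $w_1=1$, removes $i_l$ from the support, and multiplies $A$ by at most $1+C_0k$. After fewer than $M$ such steps, we have $\Lambda(w)\le Ct$ and $(\delta_l,t/|w_{i_l}|)\in\mathcal A$ for all $1\le l\le m$.

**Step 2: replacing existence by an integral.** For this $w$, and numbers $\lambda_l$ with $|\lambda_l|\le1/(2MH_l)$, consider
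$$
\gamma=w+\sum_{l=1}^m\lambda_l\psi_lw .
$$
Write $\gamma_l$ for its entry at $i_l$. Then $\gamma_0=1$ and $1/2\le\gamma_l/w_{i_l}\le3/2$, and (A.5) gives $\Lambda(\gamma)\le C_1t$.

The map $(\lambda_1,\dots,\lambda_m)\mapsto(\gamma_1,\dots,\gamma_m)$ is affine and triangular, with diagonal entries $w_{i_l}$. Its image therefore has volume $\prod_l|w_{i_l}|/(MH_l)$. On that image, $\theta_l:=t/(2|\gamma_l|)\le t/|w_{i_l}|$, so $\bar H(\delta_l,\theta_l)\ge H_l$. Consequently
$$
1\{\tau_1<t\}\le C\sum_{m<M}\ \sum_{i_1,\dots,i_m}\int_{\mathbb R^m}1\{\Lambda(\gamma)\le C_1t\}\prod_{l=1}^m\bar H(\delta_l,\theta_l)\frac{d\gamma_l}{|\gamma_l|}. \tag{A.6}
$$
Here $\gamma$ ranges over all vectors supported on the tuple with $\gamma_0=1$. For $m=0$, the integral is just the indicator.

**Step 3: integrating the covariates.** Fix the tuple and $\gamma$. The constant $b_j$ belongs to $\mathcal G_j$. By (A.4), the event $\Lambda(\gamma)\le C_1t$ therefore implies, for all $j\le k$ and $1\le l\le m$,
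$$
\Big|z_{1j}+\sum_{l'\ge1}\gamma_{l'}z_{i_{l'}j}\Big|\le\frac{Ct}{b_j},\qquad
\Big|\gamma_lz_{i_lj}+\sum_{l'>l}\psi_l(U_{i_{l'}})\gamma_{l'}z_{i_{l'}j}\Big|\le\frac{CtR_j(\delta_l)}{b_j}.
$$
These constraints are triangular. Fix the $U_{i_l}$ and integrate $z_{i_0},z_{i_1},\dots,z_{i_m}$ over $[-1,1]^k$, in this order. The resulting volume is at most
$$
C\prod_{j\le k}\frac t{b_j}\ \prod_{l=1}^m\prod_{j\le k}\min\Big\{1,\frac{\theta_lR_j(\delta_l)}{b_j}\Big\}.
$$

Multiply (A.6) by $W_1^21\{U_1\in J\}$ and take expectations. By independence, (A2) and $W\ge1$, the weighted law of $(U_{i_l},z_{i_l})_{l\le m}$ has density at most $\bar\rho^{\,m+1}$. There are at most $n^m$ tuples.

For nonnegative $f$, the integral of $f(\delta_l)$ over $U_{i_l}$ is at most $M\int_{\mathbb R^d}f(|v|)\,dv$. Integrating $U_{i_m},\dots,U_{i_0}$ in this order, and changing variables from $\gamma_l$ to $\theta_l$, gives
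$$
E\big[W_1^21\{U_1\in J,\tau_1<t\}\big]\le C\,\mathrm{vol}(J)\prod_{j\le k}\frac t{b_j}\ \sum_{m<M}I^m,
$$
where
$$
I=n\int_{\mathbb R^d}\int_0^\infty\bar H(|v|,\theta)\prod_{j\le k}\min\Big\{1,\frac{\theta R_j(|v|)}{b_j}\Big\}\frac{d\theta}\theta\,dv .
$$

**Step 4: $I$ is bounded.** The integrand vanishes for $|v|\ge\ell_k$. Put $\ell_0=0$, and consider the range $\ell_{i-1}\le|v|<\ell_i$ for some $i\le k$. There $(|v|,\theta)\in\mathcal A$ exactly when $\theta<b_i$. Substitute
$$
x=(|v|/\ell_i)^d\in(0,1),\qquad y=\theta/b_i\in(0,1).
$$
Since $R_j=1$ for $j<i$ and $R_i=x^{-\omega/d}$, the second identity in (2.3) gives
$$
n\ell_i^d\prod_{j\le k}\min\Big\{1,\frac{\theta R_j}{b_j}\Big\}\le n\ell_i^d\prod_{j\le i}\frac{\theta R_j}{b_j}=y^ix^{-\omega/d}\le yx^{-2/3}. \tag{A.7}
$$

For $j\ge i$, put $\chi=b_j/b_i\le1$. The first identity in (2.3) gives $(\ell_j/\ell_i)^d\le\chi^{-k}$, so $R_j\le x^{-2/3}\chi^{-k}$. With $\zeta=1/(k+2)\le1/3$,
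$$
\min\{R_j,b_j/\theta\}\le R_j^\zeta(\chi/y)^{1-\zeta}\le x^{-2/9}y^{\zeta-1}\chi^{1-(k+1)\zeta}\le x^{-2/9}y^{\zeta-1}.
$$
The final bound also holds for $j<i$, where $R_j=1$. Hence $H\le kx^{-2/9}y^{\zeta-1}$. By (A.7), the range contributes at most
$$
C\int_0^1\!\!\int_0^1x^{-8/9}y^{\zeta-1}\,dx\,dy<\infty
$$
to $I$. Summing over $i\le k$ completes the proof. ∎

### A5. Proofs of Theorem 2 and Corollary 3

We use Le Cam's two-point method. Let $h=n^{-\nu/(2\beta+d)}$, so that $b_p=h^\beta$. Choose a smooth $\phi$ supported in the unit ball, with $|\phi|\le1$ and $\phi^{(r)}(0)\ne0$. The function $f(u)=b_p\phi((u-u_0)/h)$ has $\|f\|_\beta\le C$.

If $k\ge1$, obtain $g_1,\dots,g_k$ by applying Lemma 2 to
$$
y_i=f(U_i)\frac{X_{ip}}{W_i}\,1\{\tau_i\ge Mb_p\}.
$$
If $k=0$, put $\tau_i=0$; no functions $g_j$ are needed. For $0<\lambda\le c$, the vector
$$
a^*=\lambda(-g_1,\dots,-g_k,0,\dots,0,f)
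$$
belongs to $\mathcal F$. Under $a^*$, the conditional mean of $Y_i$ is $\mu_i=\lambda f(U_i)X_{ip}1\{\tau_i<Mb_p\}$. Thus $\sum_i\mu_i^2\le\lambda^2T$, where
$$
T=b_p^2\sum_iW_i^2\,1\{|U_i-u_0|\le h,\ \tau_i<Mb_p\}.
$$
Lemma 3, or (A2) alone if $k=0$, together with (2.3) gives
$$
ET\le Cb_p^2\,nh^d\prod_{j\le k}\frac{b_p}{b_j}=Cb_p^2h^dn^\nu=C .
$$

By Markov's inequality, $T\le C/\eta$ with probability at least $1-\eta$. Take $\lambda^2=c\eta$ with $c$ small enough that $\sum_i\mu_i^2\le\sigma^2$ on this event. By (A3) and Pinsker's inequality, the conditional laws of the responses under $0$ and $a^*$ are then within total variation distance $1/2$.

The two values of the target differ by $\Delta=\lambda h^{\beta-|r|}|\phi^{(r)}(0)|$. For any estimate, the two squared errors sum to at least $\Delta^2/2$. Integrating against the minimum of the two densities shows that one of the two risks is at least $\Delta^2/8$. This proves (3.1).

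For Corollary 3, let $a'_j=a^*_j$ if $j=p$ or $\alpha'_j=\alpha_j$, and let $a'_j=0$ otherwise. Put $a''=a'-a^*$. Then $a'\in\mathcal F(\boldsymbol\alpha',\beta)$, $a''\in\mathcal F(\boldsymbol\alpha'',\beta)$ and $a'-a''=a^*$. The preceding argument depends only on the difference of the two hypotheses, so it applies to this pair. ∎
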